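# The Least Number of Constraints for a Bilinear Programming Problem to Be Solvable with Positive Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bilinear inequality constraints are needed for a problem with a linear objective, free variables $(x,y)\in\mathbb R^n\times\mathbb R^m$ and independent Gaussian coefficients to have an optimal solution with positive probability. For local minimizers the answer is $\max\{n,m\}$. For global minimizers the answer is characterized exactly by a class of nonsingular bilinear maps, and it differs by at most one from the least target dimension of a nonsingular bilinear map on $\mathbb R^{n+1}\times\mathbb R^{m+1}$. With fewer constraints, almost every problem is unbounded below. The threshold lies between $n+m-22\log_2(n+m)$ and $n+m$. It equals $n+m$ exactly when at least one of three binomial coefficients is odd, and it is given in closed form when $\min\{n,m\}\le 8$.

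MR Subject Classification: 90C26, 90C31, 15A63, 55N22.

Keywords: bilinear programming, random instances, existence of solutions, nonsingular bilinear maps.

## §1 Introduction

A bilinear program has two blocks of variables, and fixing either block leaves a linear program. Algorithms for such problems include cutting planes [11] and branch and bound [2]. He, Liu and Wang [9] proposed a semismooth Newton method for the class

$$\begin{array}{ll}\min & F(x,y)=c^Tx+d^Ty\\ \text{s.t.} & g_i(x,y)=\alpha_i+\beta_i^Tx+\gamma_i^Ty+x^TH_iy\le 0,\quad i=1,\dots,p,\end{array}\tag{1}$$

where $x\in\mathbb R^n$ and $y\in\mathbb R^m$ are free and $n,m,p\ge1$. Their analysis assumes a strong second order sufficient condition, and their tests use randomly generated coefficients.

This raises a question: for which $(n,m,p)$ can a random problem (1) have an optimal solution at all? For a linear program in $n+m$ free variables the answer is classical (cf. [20]). An optimal solution has positive probability from $n+m$ constraints on. An empty or a bounded feasible set has positive probability from $n+m+1$ constraints on.

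Let $p_{\rm loc}$ and $p_{\rm sol}$ be the least $p$ for which problem (1) has a local, respectively a global, minimizer on a set of data of positive Lebesgue measure. A short argument gives $p_{\rm loc}=\max\{n,m\}$. The global threshold behaves quite differently. For $n=m=1,\dots,8$ its values are

$$2,\ 4,\ 5,\ 8,\ 9,\ 9,\ 9,\ 16.$$

The explanation is topological. A bilinear map $B$ is *nonsingular* if $B(u,v)=0$ implies $u=0$ or $v=0$. Write $r\#s$ for the least $N$ admitting a nonsingular bilinear map $\mathbb R^r\times\mathbb R^s\to\mathbb R^N$. Theorem 3.1 characterizes $p_{\rm sol}$ exactly, through nonsingular maps whose first two components are the two leading coefficients of a product of polynomials. It also characterizes the thresholds for bounded and for empty feasible sets. Theorem 4.1 deduces that

$$|p_{\rm sol}-(n+1)\#(m+1)|\le1,\qquad n+m-22\log_2(n+m)\le p_{\rm sol}\le n+m .$$

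It further finds all $(n,m)$ with $p_{\rm sol}=n+m$, and gives a formula when $\min\{n,m\}\le8$. Compared with linear programming, the bilinear terms therefore save $\min\{n,m\}$ constraints locally, but at most logarithmically many globally. We do not obtain a closed formula for all $n,m$. Such a formula would determine $r\#s$ to within one, and the evaluation of $r\#s$ is a long-standing problem [7, 16].

We know of no earlier study of these thresholds. The closest results concern equations. Johnson, Šmigoc and Yang [10] study bilinear systems that are solvable for every right-hand side. Sumi, Miyazaki and Sakata [19] and Breiding, Eggleston and Rosana [5] relate nonsingular bilinear maps to the ranks that a random tensor takes with positive probability. Testing compactness by the behaviour of polynomials at infinity is a standard idea [1, 14], which we use in bihomogeneous form. Two tools in Section 4 come from the immersion problem for projective spaces: modified polynomial products of the kind introduced by Milgram [13] and Lam [12], and the cobordism obstruction of Astey [3] and Davis [6].

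Section 2 fixes notation and recalls known facts. Section 3 characterizes the thresholds, and Section 4 evaluates them. Section 5 gives numerical values and examples, and Section 6 concludes.

## §2 Preliminaries

Let $\Omega$ be the Euclidean space of all data $\omega=(c,d,(\alpha_i,\beta_i,\gamma_i,H_i)_{i\le p})$. "Almost every" refers to Lebesgue measure on $\Omega$. A null set has probability zero under every distribution with a density. A set of positive measure has positive probability under every distribution with an everywhere positive density, such as the Gaussian one.

Besides $p_{\rm loc}$ and $p_{\rm sol}$, we consider $p_{\rm bdd}$ and $p_{\rm inf}$. They are the least $p$ for which, on a set of positive measure, the feasible set is nonempty and bounded, respectively empty.

As in [9], we name three conditions on a point $z=(x,y)$ and multipliers $\lambda$.

- **(A)** $(z,\lambda)$ is a Karush–Kuhn–Tucker pair of (1).
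- **(B)** The gradients of the active constraints are linearly independent.
- **(C)** $\Delta x^T(\sum_i\lambda_iH_i)\Delta y>0$ for every $(\Delta x,\Delta y)\ne0$ orthogonal to all $\nabla g_i(z)$ with $\lambda_i>0$.

Condition (C) is the strong second order sufficient condition for (1).

For $u=(u_0,u')\in\mathbb R^{n+1}$ and $v=(v_0,v')\in\mathbb R^{m+1}$, define the bilinear forms

$$\hat g_i(u,v)=\alpha_iu_0v_0+v_0\beta_i^Tu'+u_0\gamma_i^Tv'+u'^TH_iv',\qquad \hat F(u,v)=v_0c^Tu'+u_0d^Tv'.$$

Every bilinear form can occur as $\hat g_i$. If $u_0v_0\ne0$, then

$$g_i\Big(\frac{u'}{u_0},\frac{v'}{v_0}\Big)=\frac{\hat g_i(u,v)}{u_0v_0},\qquad F\Big(\frac{u'}{u_0},\frac{v'}{v_0}\Big)=\frac{\hat F(u,v)}{u_0v_0}.\tag{2}$$

Put $P_0(u,v)=u_0v_0$ and $P_1(u,v)=u_0v_1+u_1v_0$.

**Definition 2.1.** For $k=0,1,2$, let $N_k=N_k(n,m)$ be the least $N$ for which there is a nonsingular bilinear map $\mathbb R^{n+1}\times\mathbb R^{m+1}\to\mathbb R^N$ whose first $k$ components are $P_0,\dots,P_{k-1}$. In particular $N_0=(n+1)\#(m+1)$.

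Identify $u$ and $v$ with the polynomials $a(T)=\sum_iu_iT^{n-i}$ and $b(T)=\sum_jv_jT^{m-j}$. Then $P_0$ and $P_1$ are the coefficients of $T^{n+m}$ and $T^{n+m-1}$ in $ab$. Hence, for nonzero $u$ and $v$,

$$P_0=\dots=P_{k-1}=0\iff \deg a+\deg b\le n+m-k.\tag{3}$$

The product $ab$ is nonsingular, and adding components preserves nonsingularity. Therefore

$$N_0\le N_1\le N_2,\qquad N_k\le\min\{N_0+k,\ n+m+1\}.\tag{4}$$

Finally, define

$$\sigma=\sigma(n,m)=\max\Big\{i+j:\ 0\le i\le n,\ 0\le j\le m,\ \binom{i+j}{i}\text{ is odd}\Big\}.$$

The number $\sigma+1$ is the Hopf–Stiefel number, usually written $(n+1)\circ(m+1)$. We use the following known results.

**Lemma 2.2** ([16, Chapter 12]). *If $\binom{i+j}{i}$ is odd, then $(i+1)\#(j+1)=i+j+1$. If $\min\{n,m\}\le8$, then $N_0=\sigma+1$.*

**Lemma 2.3** ([18]). *Fix all $\beta_i,\gamma_i,H_i$. For almost every $(c,d,\alpha_1,\dots,\alpha_p)$, every local minimizer of (1) satisfies (A)–(C) with suitable multipliers.*

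**Lemma 2.4** ([4, Chapter 2]). *A subset $U$ of a Euclidean space defined by a first order formula in polynomial inequalities is semialgebraic, and $\overline U\setminus U$ has measure zero.*

## §3 The thresholds and their characterization

This section first settles the local question. It then reduces the global questions to the behaviour of (1) at infinity.

**Proposition 3.1.** *If (A) and (C) hold, then at least $\max\{n,m\}$ multipliers are positive. For $p<\max\{n,m\}$, almost every problem (1) has no local minimizer. For $p\ge\max\{n,m\}$, there is a nonempty open set of problems having a local minimizer that satisfies (A)–(C).*

**Proof.** We may assume $n\le m$. If fewer than $m$ multipliers are positive, some vector $(0,\Delta y)\neq0$ is orthogonal to the corresponding gradients. This vector violates (C), which proves the first claim. The second follows from the first, Lemma 2.3 and Fubini's theorem.

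For $p\ge m$, minimize $\sum_ix_i+\sum_jy_j$ subject to

$$1-x_iy_i\le0\quad(i\le n),\qquad 1-y_j\le0\quad(n<j\le m),$$

and $p-m$ copies of $-1\le0$. At the all-ones point, (A) and (B) hold, and the $m$ active constraints have multiplier one. The vectors in (C) satisfy $\Delta y_i=-\Delta x_i$ for $i\le n$ and $\Delta y_j=0$ for $j>n$. On them the form in (C) equals $\|\Delta x\|^2$, so (C) holds. By the implicit function theorem, such a point persists under small changes of the data. □

We call a pair of unit vectors $(u,v)$ a *recession pair* if

$$u_0v_0=0,\qquad \hat g_i(u,v)\le0\quad(i=1,\dots,p).$$

We call it a *descent pair* if in addition $\hat F(u,v)\le0$. Let $E_1$ and $E_2$ be the sets of data having a recession pair and a descent pair, respectively. Both are closed, because the spheres are compact. Membership in either set does not depend on the $\alpha_i$.

A *block ray* is a half-line in $\mathbb R^n\times\mathbb R^m$ on which $x$ or $y$ is constant. Let $U_1$ be the set of data with a feasible block ray. Let $U_2$ be the set of data with a feasible block ray along which $F\to-\infty$.

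**Proposition 3.2.** *(a) If $\omega\notin E_1$, the feasible set is compact. If $\omega\notin E_2$, the set of feasible points with $F\le\tau$ is compact for every real $\tau$.*

*(b) For $k=1,2$, we have $E_k=\overline{U_k}$, and $E_k\setminus U_k$ has measure zero.*

**Proof.** (a) Suppose that $(x^l,y^l)$ are feasible points with norms tending to infinity. Normalize $(1,x^l)$ and $(1,y^l)$ to unit vectors $u^l$ and $v^l$. Then $0<u_0^lv_0^l\to0$, and $\hat g_i(u^l,v^l)\le0$ by (2). So any accumulation point is a recession pair. If also $F(x^l,y^l)\le\tau$, then $\hat F(u^l,v^l)\le\tau u^l_0v^l_0$, and the accumulation point is a descent pair.

(b) Part (a) gives $U_k\subseteq E_k$. By Lemma 2.4, it remains to show that $U_k$ is dense in $E_k$.

Let $(u,v)$ be a recession pair of $\omega$ if $k=1$, and a descent pair if $k=2$. By symmetry assume $u_0=0$. Then $\|u'\|=1$ and $\hat F(u,v)=v_0c^Tu'$. We make three arbitrarily small changes.

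1. From each $\hat g_i$ subtract a small positive multiple of the form $\langle u,\cdot\rangle\langle v,\cdot\rangle$. Now $\hat g_i(u,v)<0$ for all $i$.
2. If $v_0=0$, replace $v_0$ by a small nonzero number whose sign gives $v_0c^Tu'\le0$. The strict inequalities persist.
3. If $k=2$, replace $c$ by $c-\varepsilon v_0u'$ with a small $\varepsilon>0$. Now $v_0c^Tu'<0$.

Consider $x(t)=tv_0u'$ and $y=v'/v_0$. By (2),

$$g_i(x(t),y)=t\,\hat g_i\big((1/(tv_0),u'),\,v\big)<0$$

for all large $t$. For $k=2$ we also have $F(x(t),y)=tv_0c^Tu'+d^Ty\to-\infty$. Thus the changed data lie in $U_k$. □

**Proposition 3.3.** *For $k=1,2$, we have $E_k\ne\Omega$ if and only if $p\ge N_k-k+1$.*

**Proof.** Let $\omega\notin E_k$. If $k=2$, we may assume $c\ne0$ and $d\ne0$, since $E_2$ is closed. Invertible linear changes of $x$ and of $y$ then give $F=x_1+y_1$, that is, $\hat F=P_1$. These changes do not affect the existence of descent pairs.

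We claim that the map

$$(P_0,\dots,P_{k-1},\ \hat g_1-\hat g_p,\dots,\hat g_{p-1}-\hat g_p)$$

is nonsingular. Suppose that it vanishes at unit vectors $(u,v)$. Then all $\hat g_i(u,v)$ are equal. After replacing $u$ by $-u$ if necessary, their common value is nonpositive. So $(u,v)$ is a recession pair, and a descent pair if $k=2$. This contradiction proves the claim, and hence $N_k\le k+p-1$.

Conversely, let $N_k\le k+p-1$. Adding zero components if necessary, choose a nonsingular map

$$(P_0,\dots,P_{k-1},B_1,\dots,B_{p-1}),$$

and put $B_p=-(B_1+\dots+B_{p-1})$.

For $k=1$, take $\hat g_i=B_i$. At a recession pair the $B_i$ are nonpositive with sum zero. So they all vanish together with $P_0$, which is impossible.

For $k=2$, take

$$\hat F=P_1,\qquad \hat g_i=B_i-P_1\quad(i=1,\dots,p).\tag{5}$$

At a descent pair, summing the inequalities $\hat g_i\le0$ gives $P_1\ge0$. Since $\hat F\le0$, we get $P_1=0$. As before, all $B_i$ then vanish together with $P_0$ and $P_1$, which is impossible. □

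**Theorem 3.1.** *For all $n,m\ge1$,*

$$p_{\rm loc}=\max\{n,m\},\qquad p_{\rm sol}=N_2-1,\qquad p_{\rm bdd}=p_{\rm inf}=N_1.$$

*More precisely:*

*(a) If $p<N_2-1$, almost every problem (1) has a feasible block ray along which $F\to-\infty$. If $p\ge N_2-1$, there is a nonempty open set of problems having an optimal solution.*

*(b) If $p<N_1$, almost every problem (1) has a feasible block ray. If $p\ge N_1$, there is a nonempty open set of problems with nonempty compact feasible set, and a nonempty open set of infeasible problems.*

**Proof.** Proposition 3.1 gives $p_{\rm loc}$. Below the stated bounds, Proposition 3.3 gives $E_k=\Omega$. Then almost every $\omega$ lies in $U_k$ by Proposition 3.2(b).

At or above the bounds, choose $\omega\notin E_k$ and reset every $\alpha_i$ to $-1$. All nearby data lie outside $E_k$ and have the origin as a feasible point. By Proposition 3.2(a), they have a nonempty compact feasible set if $k=1$, and an optimal solution if $k=2$.

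Finally, let $\omega\notin E_1$. Its feasible set is compact, so adding a large constant to $\alpha_1$ makes the problem infeasible. The new data still lie outside $E_1$. By (2), no pair of unit vectors satisfies $u_0v_0\ge0$ and $\hat g_i(u,v)\le0$ for all $i$. This condition is open in the data and implies infeasibility. □

## §4 Evaluation of the thresholds

This section bounds $N_k$ in three ways. We begin with a lower bound of Hopf–Stiefel type.

**Proposition 4.1.** *For $k=0,1,2$, we have $N_k\ge\min\{\sigma+k,\ n+m\}+1$. Equality holds whenever $N_0=\sigma+1$.*

**Proof.** Let $(i,j)$ attain the maximum defining $\sigma$, and put $k'=\min\{k,\ n+m-\sigma\}$. Restrict a map realizing $N_k$ to the polynomials with $\deg a\le i$ and $\deg b\le j$. By (3), its first $k'$ components vanish there. The other components form a nonsingular map on $\mathbb R^{i+1}\times\mathbb R^{j+1}$. Lemma 2.2 gives $N_k-k'\ge\sigma+1$, which is the bound. The equality statement follows from (4). □

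To decide when $N_k=n+m+1$, we need a construction. For a real polynomial $a=\sum_ia_iT^i$, an integer $t\ge0$ and $0\le l<2^t$, put

$$a_{t,l}(S)=\sum_ia_{l+2^ti}S^i,\qquad\text{so that}\qquad a(T)=\sum_{l<2^t}T^la_{t,l}(T^{2^t}).$$

For two polynomials $a$ and $b$, set

$$W_t(S)=\sum_{l<2^t}a_{t,l}(-S)\,b_{t,l}(S).$$

For $j=2^tw$ with $w$ positive and odd, let $Q_j(a,b)$ be the coefficient of $S^w$ in $W_t$. Let $Q_0(a,b)=\sum_ia_ib_i$. These bilinear forms give a modified polynomial product of the type used in [12, 13]. We include the proof of nonsingularity for completeness.

**Lemma 4.1.** *If $a\ne0$ and $b\ne0$, then $Q_j(a,b)\ne0$ for some $j\ge0$.*

**Proof.** Suppose that $Q_j(a,b)=0$ for all $j\ge1$, so that every $W_t$ is even. We show by induction that $b(T)=R_t(T^{2^t})a(T)$ for a real rational function $R_t$. For $t=0$, take $R_0=b/a$.

Assume the claim for $t$. The powers $T^l$ with $0\le l<2^t$ are linearly independent over $\mathbb R(T^{2^t})$, so $b_{t,l}=R_ta_{t,l}$. Hence

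$$W_t(S)=R_t(S)\sum_la_{t,l}(-S)a_{t,l}(S).$$

The sum is an even polynomial. It is nonzero, since for purely imaginary $S$ it equals $\sum_l|a_{t,l}(S)|^2$. Thus $R_t$ is even, and we can write $R_t(S)=R_{t+1}(S^2)$.

When $2^t$ exceeds both degrees, all $a_{t,l}$ and $b_{t,l}$ are constants. Then $R_t$ is a nonzero constant, and $Q_0(a,b)=R_t\sum_ia_i^2\ne0$. □

The case $k=0$ of the next proposition is known (see [12] and [19, Proposition 2.4]). For $k\ge1$, one map must work on several products of subspaces at once.

**Proposition 4.2.** *Let $k\in\{0,1,2\}$ and $K=n+m-k$. Then $N_k=n+m+1$ if and only if $\binom Ki$ is odd for some $i$ with $n-k\le i\le n$. Here $\binom Ki=0$ unless $0\le i\le K$.*

**Proof.** If such an $i$ exists, then $\sigma\ge K$. Proposition 4.1 and (4) give $N_k=n+m+1$.

Suppose now that all these coefficients are even. The interval $[n-k,n]$ meets $[0,K]$ but contains neither $0$ nor $K$. So it lies strictly between them. By Lucas' theorem, $\binom Ki$ is odd exactly when every binary digit of $i$ is at most the corresponding digit of $K$.

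Let $i_-$ be the largest integer below $n-k$ with $\binom K{i_-}$ odd. Let $t$ be the lowest binary position at which $K$ has digit $1$ and $i_-$ has digit $0$. Then $i_-\equiv K\pmod{2^t}$. The number $i_+=2^t(\lfloor i_-/2^t\rfloor+1)$ exceeds $i_-$, and $\binom K{i_+}$ is odd. Hence $i_+>n$.

Every $i\in[n-k,n]$ thus lies strictly between $i_-$ and $i_+$. So $(i\bmod 2^t)>(K\bmod 2^t)$, and therefore

$$\lfloor i/2^t\rfloor+\lfloor (K-i)/2^t\rfloor=\lfloor K/2^t\rfloor-1.\tag{6}$$

The number $\lfloor K/2^t\rfloor$ is odd. Put $j^*=2^t\lfloor K/2^t\rfloor$, so that $1\le j^*\le K$.

Let $a,b\ne0$ satisfy $\deg a\le n$, $\deg b\le m$ and $\deg a+\deg b\le K$. The integer $i=\max\{\deg a,\ n-k\}$ lies in $[n-k,n]$, and $\deg a\le i$, $\deg b\le K-i$. For every $s\ge0$,

$$\deg W_s\le\lfloor i/2^s\rfloor+\lfloor(K-i)/2^s\rfloor .$$

It follows that $Q_j(a,b)=0$ for $j>K$. By (6), also $Q_{j^*}(a,b)=0$.

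By (3) and Lemma 4.1, the forms $P_0,\dots,P_{k-1}$ and $Q_j$ $(0\le j\le K,\ j\ne j^*)$ therefore make up a nonsingular map. It has $k+K=n+m$ components. □

When $n=m$, the bound of Proposition 4.1 can be as small as about $(n+m)/2$. The next lemma gives a much stronger bound for large sizes. Its method, an Euler class in complex cobordism, is due to Astey [3] and Davis [6]. We prove the version for unequal dimensions that we need, evaluating the class in a ring of level structures in the sense of Drinfeld [8].

**Lemma 4.2.** *Let $i_0,j_0\ge0$ be multiples of $2^t$, and let $q=i_0+j_0$. Let $2^e$ be the largest power of $2$ dividing $\binom q{i_0}$, and suppose that $2e<2^t$. Put $r=i_0+2e$ and $s=j_0+e$. Then $(2r+2)\#(2s+2)>2q$.*

**Proof.** Suppose that there is a nonsingular real bilinear map $\mathbb R^{2r+2}\times\mathbb R^{2s+2}\to\mathbb R^{2q}=\mathbb C^q$.

*Step 1: a relation in complex cobordism.* The ring

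$$MU^*(\mathbb{CP}^r\times\mathbb{CP}^s)=MU^*[z_1,z_2]/(z_1^{r+1},z_2^{s+1})$$

lies in even degrees. Here $z_1,z_2$ are the Euler classes of the hyperplane bundles. Write $\oplus$ for the formal group law of $MU$, and $[2](z)=z\oplus z$. The two maps

$$\mathbb{RP}^{2r+1}\times\mathbb{RP}^{2s+1}\to\mathbb{CP}^r\times\mathbb{RP}^{2s+1}\to\mathbb{CP}^r\times\mathbb{CP}^s$$

are circle bundles with Euler classes $[2](z_1)$ and $[2](z_2)$. Let $\pi$ be their composite. The Gysin sequence of the second map identifies the even cohomology of the middle space with the quotient of the above ring by $[2](z_2)$. The Gysin sequence of the first then gives $\ker\pi^*=([2](z_1),[2](z_2))$.

The tautological complex line bundles pull back to the complexifications of the tautological real line bundles. So the nonsingular map defines a nowhere vanishing section of the sum of $q$ copies of $\pi^*\mathcal O(1,1)$. The Euler class of this sum vanishes, and thus

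$$(z_1\oplus z_2)^q\in\big([2](z_1),\ [2](z_2),\ z_1^{r+1},\ z_2^{s+1}\big).\tag{7}$$

By Quillen's theorem [15], the formal group law of $MU$ is universal. Hence (7) holds for every commutative one-dimensional formal group law over any commutative ring.

*Step 2: a test ring.* Let $\mathbb Z_2$ be the ring of $2$-adic integers. Let $G$ be the formal group law over $\mathbb Z_2[[\tau]]$ of the cubic $\eta^2+\tau\xi\eta+\eta=\xi^3$. By the expansion in [17, Chapter IV, §1], $G(T,T)=T\varphi(T)$ with

$$\varphi(T)=2-\tau T-7T^3+O(T^4).$$

Put

$$D=\mathbb Z_2[[\tau,X,Y]]\Big/\Big(\varphi(X),\ \frac{\varphi(X)-\varphi(Y)}{X-Y}\Big).$$

Modulo $(2,\tau,X,Y)^2$, the two relations are $2$ and $-\tau$. So $D$ is a regular local ring of dimension two, with maximal ideal $\mathfrak m=(X,Y)$ and residue field $\mathbb F_2$. In $D$ we have $\varphi(X)=\varphi(Y)=0$.

The second relation gives $\tau\equiv-7(X^2+XY+Y^2)$ modulo $\mathfrak m^3$. The first then gives $2\equiv XY(X+Y)$ modulo $\mathfrak m^4$.

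Put $Z=G(X,Y)-X$. Then $Z$ is a unit multiple of $Y$, and $Z\equiv Y$ modulo $\mathfrak m^2$. With $J=(X^{r+1},Z^{s+1})$, relation (7) and the last congruence for $2$ become

$$(X+Z)^q\in J,\qquad 2\equiv XZ(X+Z)\pmod{\mathfrak m^4}.\tag{8}$$

*Step 3: expansion.* Since $r+s=q+3e$, we have $\mathfrak m^{q+3e+1}\subseteq J$. Expand $(X+Z)^q$ into the terms $\binom q{i_0+l}X^{i_0+l}Z^{j_0-l}$. Such a term lies in $J$ unless $-e\le l\le2e$, and in that range $|l|<2^t$.

For $0<l<2^t$,

$$\binom q{i_0+l}=\binom q{i_0}\,\frac{j_0}{i_0+l}\,\prod_{h=1}^{l-1}\frac{j_0-h}{i_0+h}.$$

Each factor of the product is a $2$-adic unit, and $j_0/(i_0+l)\in2\mathbb Z_2$. So this coefficient is divisible by $2^{e+1}$. By symmetry the same holds for $-2^t<l<0$. Since $2\in\mathfrak m^3$, all these terms lie in $\mathfrak m^{q+3e+3}\subseteq J$.

Only $l=0$ remains. By the congruence in (8),

$$(X+Z)^q\equiv X^{i_0+e}Z^{j_0+e}(X+Z)^e\equiv X^rZ^s\pmod J.$$

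But $X^rZ^s\notin J$, because $X,Z$ is a regular sequence in $D$. This contradicts (8). □

**Proposition 4.3.** *For all $n,m\ge1$, we have $N_0\ge n+m+1-22\log_2(n+m)$.*

**Proof.** Let $L=\lfloor\log_2(n+m)\rfloor\ge1$. If $\min\{n,m\}\le4L$, the trivial bound $N_0\ge\max\{n,m\}+1$ suffices.

Otherwise choose $t$ with $2L\le2^t<4L$. Let $i_0$ and $j_0$ be the largest multiples of $2^t$ with

$$2i_0\le n+1-4L,\qquad 2j_0\le m+1-2L.$$

Both are nonnegative, and $q=i_0+j_0<2^L$. By Kummer's theorem, $e$ is the number of carries in the binary addition of $i_0$ and $j_0$, so $e\le L-1$. It follows that $2e<2^t$, $2r+2\le n+1$ and $2s+2\le m+1$.

Restriction to subspaces preserves nonsingularity. So Lemma 4.2 gives

$$N_0>2q>n+m+2-6L-4\cdot2^t>n+m+2-22L.\qquad\square$$

**Theorem 4.1.** *For all $n,m\ge1$, the following statements hold.*

*(a) $|p_{\rm sol}-(n+1)\#(m+1)|\le1$.*

*(b) $n+m-22\log_2(n+m)\le p_{\rm sol}\le n+m$. If $n=m=2^t-1$, then $p_{\rm sol}\le n+m+2-t$, so the logarithmic order cannot be improved.*

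*(c) $p_{\rm sol}=n+m$ if and only if at least one of*

$$\binom{n+m-2}{n-2},\qquad\binom{n+m-2}{n-1},\qquad\binom{n+m-2}{n}$$

*is odd. For $n=m$, this happens exactly when $n$ is a power of two.*

*(d) If $\min\{n,m\}\le8$, then*

$$p_{\rm sol}=\min\{\sigma+2,\ n+m\},\qquad p_{\rm bdd}=p_{\rm inf}=\min\{\sigma+2,\ n+m+1\}.$$

**Proof.** By Theorem 3.1, $p_{\rm sol}=N_2-1$. So (4) gives (a) and the upper bound in (b). The lower bound follows from (a) and Proposition 4.3.

Let $n=m=2^t-1$. For $s<t$ the polynomial $W_s$ has at most $2^{t-s}-1$ terms of odd degree, and for $s\ge t$ it has none. Lemma 4.1 therefore gives Milgram's bound

$$N_0\le1+\sum_{s<t}(2^{t-s}-1)=2n+1-t.$$

Together with (a), this completes (b).

The criterion in (c) is Proposition 4.2 with $k=2$. For $n=m=1$ the middle coefficient is $1$. For $n=m\ge2$ the middle coefficient is even. The other two are odd exactly when $n$ and $n-2$ have no binary digit $1$ in a common position, that is, when $n$ is a power of two.

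Part (d) follows from Theorem 3.1, Lemma 2.2 and Proposition 4.1. □

**Corollary 4.1.** *Let $\max\{n,m\}\le p<n+m-22\log_2(n+m)$. Then almost every problem (1) is unbounded below, although there is a nonempty open set of problems having a local minimizer that satisfies (A)–(C).*

**Proof.** Combine Proposition 3.1, Theorem 3.1(a) and Theorem 4.1(b). □

## §5 Numerical values and examples

Table 5.1 is obtained from Theorem 4.1(d). The threshold is symmetric in $n$ and $m$.

**Table 5.1.** Values of $p_{\rm sol}$

| $n\backslash m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 16 | 17 |
| 2 | | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 17 | 18 |
| 3 | | | 5 | 7 | 8 | 9 | 9 | 11 | 17 | 19 |
| 4 | | | | 8 | 9 | 9 | 9 | 12 | 17 | 20 |
| 5 | | | | | 9 | 9 | 9 | 13 | 17 | 21 |
| 6 | | | | | | 9 | 9 | 14 | 17 | 22 |
| 7 | | | | | | | 9 | 15 | 17 | 23 |
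| 8 | | | | | | | | 16 | 17 | 24 |

For $(n,m)=(1,2)$, $(1,1)$ and $(3,3)$, the difference $p_{\rm sol}-N_0$ is $-1$, $0$ and $1$. So every value allowed by Theorem 4.1(a) occurs.

**Example 5.1.** Regard $x,y\in\mathbb R^7$ as imaginary octonions. Let $B_1,\dots,B_8$ be the coordinates of $(1+x)(1+y)$, and put $B_9=-(B_1+\dots+B_8)$. Consider

$$\min\ x_1+y_1\quad\text{s.t.}\quad B_i(x,y)-x_1-y_1\le2,\quad i=1,\dots,9.$$

Octonion multiplication is nonsingular, so up to the constants $\alpha_i$ this is construction (5). The origin is strictly feasible. This problem with 14 variables and 9 constraints therefore keeps an optimal solution under every sufficiently small change of its data. With one more variable in each block, the same property requires 16 constraints.

**Example 5.2.** Special instances can need fewer constraints. For $n=m$, take

$$x_i-y_i\le1\quad(i\le n),\qquad \sum_i(y_i-x_i)\le1,\qquad x^Ty\le1.$$

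These $n+2$ constraints define a compact neighbourhood of the origin, because $\|x\|^2+\|y\|^2=\|x-y\|^2+2x^Ty$. For $n=8$, and for all large $n$, we have $n+2<p_{\rm sol}$. In these cases almost every perturbation of the data, however small, gives a problem that is unbounded below.

**Remark.** All eight sizes in [9, Table 4.1], from $(50,80,40)$ to $(320,350,270)$, have $p<\max\{n,m\}$. By Proposition 3.1, no problem of these sizes has a point satisfying (A) and (C). If the coefficients have a joint density, such a problem is almost surely unbounded below and has no local minimizer. These tests therefore lie outside the hypotheses of the convergence theorem in [9].

## §6 Conclusions

The least number of constraints for which problem (1) is solvable on a set of positive measure is $N_2-1$. For bounded or empty feasible sets the corresponding number is $N_1$. Both are within a logarithmic term of $n+m$, whereas regular local minimizers appear as soon as $p=\max\{n,m\}$. For $\max\{n,m\}\le p<p_{\rm sol}$, a local method may converge to a point satisfying (A)–(C), although the optimal value is almost surely $-\infty$.

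These results concern instances in which all coefficients vary, and they do not estimate how large the positive probabilities are. The exact value of $N_2$ is determined here when $(n+1)\#(m+1)=\sigma+1$ or when the parity condition of Theorem 4.1(c) holds. Its value in general is left open.
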